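# The Number of Modes of a Concave Penalized Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** The locally optimal models of a concave penalized likelihood are counted when there are many more covariates than observations. For Gaussian designs, the logarithm of their number is given by an explicit variational formula, with probability tending to one. The formula allows a concave penalty of any shape and covers linear, logistic and probit regression, among other models. The likelihood enters through a single concave function, its capacity. SCAD, MCP and the sigmoid penalty produce $(p/n)^{(1+o(1))n}$ such models. A generalized double Pareto prior with tail exponent $\alpha=o(\log p)$ produces $(p/n)^{(1+o(1))n\min(1,K/\alpha)}$, where $K=1/4$ for linear regression and $K$ is expressed through the Lambert function for logistic regression. For penalties of small concavity, the capacity also gives the sharp condition for a unique local optimum on the whole parameter space.

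## 1 Introduction

Selecting variables by penalizing the likelihood began with the criteria of Akaike (1974) and Schwarz (1978). The LASSO (Tibshirani, 1996) replaced their combinatorial search by a convex program, at the cost of a bias in large coefficients. Concave penalties such as SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) remove this bias. Their criterion, however, may have several local optima, and different optima may select different models.

Following Breiman's (1996) discussion of instability, Feng, Li and Ying (2013) called a procedure strongly asymptotically stable when all its local optima, under vanishing perturbations of the data, collapse to one point. They also proposed that the penalty be adapted to the likelihood. Their likelihood adaptively modified penalties (LAMP) are built from the cumulant function, and they studied stability for a fixed number $p$ of covariates. This leaves two questions when $p$ is much larger than the sample size $n$. How many local optima are there, and what role does the likelihood play?

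Most high-dimensional results confine attention to part of the parameter space. Fan and Lv (2011) and Zhang and Zhang (2012) treat sparse local solutions and global solutions. Loh and Wainwright (2015, 2017) treat all stationary points inside an $L_1$ ball. Fan, Xue and Zou (2014) treat the solution reached from a good initial value.

Less is known about counting. Nikolova (2013) describes the local minimizers under the $L_0$ penalty, and Gamarnik and Zadik (2022) study the landscape of least squares at a fixed model size. For smooth losses with $p$ proportional to $n$, the Kac–Rice formula gives the expected number of critical points, and hence an upper bound on their actual number (Maillard, Ben Arous and Biroli, 2020; Asgari, Montanari and Saeed, 2025; Montanari and Saeed, 2026).

Our aim is to determine the number of locally optimal models in a typical sample. We prove matching upper and lower bounds for an arbitrary concave penalty. Since a penalty is a negative log-prior, the same bounds count the models selected by posterior modes. The bounds show that giving the penalty the shape of the logistic or probit likelihood does not help in high dimensions. What matters is how $t\rho'(t)$, for the penalty $\rho$, compares with a functional of the likelihood.

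Section 2 defines this functional and evaluates it for common models. Section 3 states the counting formula and the condition for stability. Section 4 applies them to particular penalties, and Section 5 discusses their limits. The Appendix contains the proofs.

## 2 Capacity of a likelihood

Let $(X_i,Y_i)$, $i=1,\dots,n$, be iid with $X_i\in\mathbb R^p$, and let $X$ be the $n\times p$ design matrix. Given $X_i$, the response has density $f(y\mid\xi_i)$, where $\xi_i=X_i^T\beta_0$. We write $(\xi,Y)$ for a generic copy of $(\xi_i,Y_i)$. Put

$$\phi(\eta,y)=\log\frac{\sup_u f(y\mid u)}{f(y\mid\eta)},\qquad r(\eta,y)=-\phi'(\eta,y),$$

where primes on $\phi$ denote derivatives in $\eta$. We assume that $\phi(\cdot,y)$ is strictly convex. The criterion to be minimized is

$$M_n(\beta)=F_n(\beta)+\sum_{j=1}^p\rho(|\beta_j|),\qquad F_n(\beta)=\frac1n\sum_{i=1}^n\phi(X_i^T\beta,Y_i).$$

Let $\lambda=\rho'(0)$ and $z=-\nabla F_n(\beta)$. The point $\beta$ is *stationary* if $z_j=\operatorname{sgn}(\beta_j)\rho'(|\beta_j|)$ when $\beta_j\ne0$, and $|z_j|\le\lambda$ when $\beta_j=0$. Local minimizers are stationary. With $\eta_i=X_i^T\beta$, a stationary point satisfies, for every real $a$,

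$$V(\beta):=\sum_{j=1}^p|\beta_j|\rho'(|\beta_j|)=\frac1n\sum_{i=1}^n(\eta_i-a\xi_i)\,r(\eta_i,Y_i)+a\beta_0^Tz. \tag{1}$$

The last term is negligible for sparse $\beta_0$. Thus the likelihood limits the total shrinkage $V(\beta)$ that a stationary point can bear.

Call a response value $y$ *interior* if $\phi(\cdot,y)$ attains its infimum, and *extreme* otherwise. For extreme $y$ there is a sign $d(y)$ such that $\phi(d(y)u,y)\downarrow0$ as $u\to\infty$. Let $\theta_0=\mathrm P(Y\text{ is interior})$.

**Definition 1.** Let $H(s,y)=\sup_\eta(\eta-s)r(\eta,y)$. For $\theta\in[\theta_0,1]$ let

$$K_a(\theta)=\sup_\chi\mathrm E\{\chi H(a\xi,Y)\},\qquad K(\theta)=\inf_{a\in\mathbb R}K_a(\theta).$$

The supremum is over functions $\chi(\xi,Y)\in[0,1]$ that have mean $\theta$ and equal 1 when $Y$ is interior. We call $K$ the *capacity* of the likelihood, and we put $\kappa=\sup_{\theta>0}K(\theta)/\theta$.

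**Remark 1.** The number $\theta$ is the fraction of observations whose linear predictor stays bounded. The others have extreme responses and are fitted almost perfectly, so they contribute nothing to (1).

*Linear regression.* Here $\phi=(y-\eta)^2/(2\sigma^2)$, $\theta_0=1$ and $H(s,y)=(y-s)^2/(4\sigma^2)$. Hence $K(1)=\kappa=1/4$.

*Logistic regression.* With $y=\pm1$ we have $\theta_0=0$ and $H(s,y)=W(e^{-1-ys})$, where $W$ is the Lambert function. Therefore

$$K(1)=\min_a\mathrm E\,W(e^{-1-aY\xi}),\qquad \kappa=W(1/e)\approx0.278.$$

The value of $\kappa$ follows from Lemma 1 in the Appendix. When $\beta_0\neq0$, the derivative in $a$ at zero does not vanish, so $K(1)<\kappa$.

*Probit regression.* Now $H(s,y)=\sup_u(u-ys)\Phi'(u)/\Phi(u)$, where $\Phi$ is the standard normal distribution function, and $\kappa=H(0,1)\approx0.29$.

## 3 Theoretical properties

Put $\ell=(\log p/n)^{1/2}$ and $L=\log(p/n)$. The likelihood is fixed, while $p$, $\beta_0$ and $\rho$ may change with $n$. We write $\|\cdot\|$ for the Euclidean norm and impose the following conditions.

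- **(C1)** The function $\phi(\cdot,y)$ is twice continuously differentiable with $0<\phi''\le B$, and $\phi_0=\mathrm E\phi(0,Y)<\infty$. At $\eta=\xi$, the identities $\mathrm E(r\mid\xi)=0$ and $\mathrm E(r^2\mid\xi)=\mathrm E(\phi''\mid\xi)$ hold. Either $\theta_0>0$ or $Y$ is binary.
- **(C2)** $X_i\sim N(0,I_p)$ and $p\ge n^3$. The norm $\tau=\|\beta_0\|\ge0$ is fixed. The support $S_0$ of $\beta_0$ has size $k$, with $(k+1)\log p=o(n)$.
- **(C3)** The penalty is nondecreasing, concave and continuously differentiable on $[0,\infty)$, with $\rho(0)=0$. Its slope at zero is $\lambda=A\ell$ for a constant $A\ge3(B\phi_0)^{1/2}$.

### 3.1 Number of locally optimal models

Fix constants $b>0$ and $D\ge1$, and put $t_*=b\lambda$. The model selected by $\beta$ is $\{j:|\beta_j|>t_*\}$.

**Definition 2.** Let $\mathcal N$ be the number of models of size at most $n$ that are selected by some local minimizer of $M_n$ with $\|\beta\|_\infty\le t_*(p/n)^D$. Let $\mathcal N_{\rm st}\ge\mathcal N$ be the corresponding number for stationary points.

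The penalty enters through its local tail exponent

$$\alpha(x)=n\,t\rho'(t)\quad\text{at }t=t_*e^x,\qquad x\ge0.$$

Call $(\mu,\theta,x)$ *admissible* if $\theta_0\le\theta\le1$, $0\le\mu\le\theta$ and $\mu\alpha(x)\le K(\theta)$. Define

$$\Psi(L)=\sup\{\mu L-(\theta-\mu)x:\ (\mu,\theta,x)\text{ admissible},\ 0\le x\le DL\}. \tag{2}$$

When the argument of $\Psi$ is varied, the function $\alpha$ is held fixed.

**Theorem 1.** *Assume (C1)–(C3) and let $0<\epsilon<1$. There is a constant $b_0$ such that, for each $b\ge b_0$ and some constant $C$, with probability tending to one,*

$$\Psi\{(1-\epsilon)L\}-C\ \le\ \frac{\log(1+\mathcal N)}n\ \le\ \frac{\log(1+\mathcal N_{\rm st})}n\ \le\ \Psi\{(1+\epsilon)L\}+C.$$

*The constants do not depend on the shape of $\rho$. For $b<b_0$ the same holds if the supremum in the lower bound is restricted to $x\ge\log(b_0/b)$.*

**Remark 2.** Formula (2) has a direct reading. There are about $e^{n\mu L}$ models of size $\mu n$. If the coefficients have size $t_*e^x$, a given linear predictor is bounded with probability about $e^{-x}$. We need $\theta n$ bounded predictors, of which $\mu n$ can be obtained by adjusting the coefficients. The constraint $\mu\alpha(x)\le K(\theta)$ comes from (1). The theorem says that, to this order, there is no other obstruction.

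### 3.2 Asymptotic stability

We say that $\rho$ has *concavity at most $\lambda_0$* if $\rho(t)+\lambda_0t^2/2$ is convex.

**Theorem 2.** *Assume (C1)–(C3) and let $0<\epsilon<1$.*

*(a) For every $x_0>0$ there is $\lambda_0>0$ with the following property. Suppose that $\rho$ has concavity at most $\lambda_0$ and that*

$$\alpha(x)\ge(1+\epsilon)\,\kappa\,(1+L/x)\quad\text{for all }x\ge x_0. \tag{3}$$

*Then, with probability tending to one, $M_n$ has exactly one stationary point $\hat\beta$ in $\mathbb R^p$. It is the global minimizer, it has $O(k)$ nonzero entries, and $\|\hat\beta-\beta_0\|=O(\lambda\sqrt k)$.*

*(b) There are constants $x_1,c>0$ with the following property. Suppose that $\alpha(x)\le(1-\epsilon)\kappa(1+L/x)$ for some $x\in[x_1,DL/2]$. Then $\mathcal N\ge e^{cnx}$ with probability tending to one.*

**Remark 3.** Part (a) gives the uniqueness required for strong asymptotic stability, with no side constraint. Integrating (3) shows that the critical penalty grows like

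$$\frac\kappa n\{\log(t/\lambda)+L\log\log(t/\lambda)\}.$$

Its shape is the same for all likelihoods. Only the factor $\kappa$ must be adapted.

**Remark 4.** Binary regression shows an effect that is absent from the linear model. Consider logistic regression with $\beta_0\ne0$ and $\alpha(x)=c(1+L/x)$ for large $x$, where $K(1)<c<\kappa$. Part (b) applies, yet for such $x$ the objective in (2) is positive only when $\theta<1$. The minimizers constructed in the proof classify a positive fraction of the sample with near certainty.

## 4 Examples

With fixed shape parameters, SCAD, MCP and the sigmoid, Poisson and probit members of the LAMP family all satisfy $\rho'(t)\le C\lambda^3/t^2$.

**Corollary 1.** *Assume (C1)–(C3) and $\rho'(t)\le C\lambda^3/t^2$. Then $\log\mathcal N/(nL)\to1$ in probability.*

This is the logarithmic order of the number of all models of size at most $n$.

The gamma member of the LAMP family behaves differently. It can be written as

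$$\rho(t)=\frac{\alpha_n}n\log\Big(1+\frac{n\lambda t}{\alpha_n}\Big). \tag{4}$$

For $\alpha_n>1$ it corresponds to the generalized double Pareto prior (Armagan, Dunson and Lee, 2013), whose density decays like $|t|^{-\alpha_n}$.

**Corollary 2.** *Assume (C1)–(C3) and (4). If $\alpha_n=o(\log p)$, then*

$$\log\mathcal N=\{1+o_p(1)\}\,n\log(p/n)\,\min\{1,K(1)/\alpha_n\}.$$

*If $\alpha_n\ge C\log p$ for a sufficiently large constant $C$, then the posterior has a single mode with probability tending to one.*

For instance, Cauchy-type tails ($\alpha_n=2$) give $(p/n)^{(1+o(1))n/8}$ locally optimal models in linear regression. No fixed tail exponent gives a unimodal posterior.

## 5 Discussion

The likelihood governs the number of local optima through its capacity. The value $K(1)$ gives the count under heavy-tailed priors, and the slope $\kappa$ gives the boundary of stability.

The results have three limits. The term of order $n$ in $\log\mathcal N$ is not identified, so Theorem 1 gives the leading order only when the count is superexponential. The design is Gaussian with independent entries. Finally, the bound on $\phi''$ excludes the Poisson likelihood, as it does in Loh and Wainwright (2015), although the Poisson penalty is covered.

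## Appendix A. General results

We write "w.h.p." for "with probability tending to one", and $\|v\|_n=\|v\|/\sqrt n$. The letters $c$ and $C$ denote positive constants that may depend on constants fixed earlier. When $\tau=0$, the variable $a$ is dropped throughout.

Since $\phi\ge0$ and $0<\phi''\le B$,

$$r^2\le2B\phi,\qquad(\eta-s)r(\eta,y)\le\phi(s,y)-\phi(\eta,y). \tag{5}$$

In particular, $\sqrt\phi$ is Lipschitz in $\eta$, and $0\le H(s,y)\le\phi(s,y)$.

Two standard properties of the design hold w.h.p.

- **(D1)** Every submatrix with at most $\lceil\ell^{-2}\rceil$ columns has operator norm at most $C\sqrt n$. Consequently $\|X\Delta\|_n\le C(\|\Delta\|+\ell\|\Delta\|_1)$ for all $\Delta$.
- **(D2)** There is $c_0>0$ such that $\ell\|\Delta\|_1\le c_0\|\Delta\|$ implies $|X_i^T\Delta|\ge\|\Delta\|/10$ for at least $n/2$ indices $i$.

The first follows from Gaussian concentration and a union bound, followed by splitting $\Delta$ into blocks of decreasing magnitude. The second is the small-ball argument of Mendelson (2015): apply symmetrization, contraction and bounded differences to a ramp function rising from $0.1$ to $0.2$.

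Let $\Theta_+=(\theta_0,1]\cup\{1\}$.

**Lemma 1.** *The capacity is concave, nondecreasing, and positive on $\Theta_+$. If $Y$ is binary, then $\kappa=\max_yH(0,y)$, and $K(\theta)=\kappa\theta$ on $[0,\theta_1]$ for some $\theta_1>0$.*

Fix $0<\delta<1/30$. Put $\theta_*=\theta_1$ if $Y$ is binary, and $\theta_*=\theta_0/(1+\delta/2)$ otherwise. Choose a finite set $\Theta_\delta\subset\Theta_+$ that meets $[\theta,(1+\delta)\theta]$ for every $\theta\in[\theta_*,1]$.

**Lemma 2.** *There is $T_0>1$ such that, w.h.p., the following holds for all stationary $\beta$ and all $T\ge T_0$. Let*

$$\hat\theta=n^{-1}\#\{i:|X_i^T\beta|\le T\},\qquad\vartheta=\max(\hat\theta,1/T),\qquad\theta_\beta=\min\{1,(1+\delta)\vartheta\}.$$

*Then $\theta_\beta\ge\theta_0$ and $V(\beta)\le(1+\delta)K(\theta_\beta)$.*

Call a set $S$ of columns *$(N,\nu)$-singular* if some $u\ne0$ supported on $S$ satisfies $|X_i^Tu|\le6e^{-(1-\delta)\nu}\|u\|$ for at least $N$ indices $i$.

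**Lemma 3.** *For $1\le m\le N\le n$ and $\nu\ge0$, the expected number of $(N,\nu)$-singular sets of size $m$ is at most*

$$\exp\{mL-(1-\delta)(N-m)\nu+2N\log(en/N)+3N\}.$$

**Lemma 4.** *Let $\theta\in\Theta_+$. There are $\delta'\in(0,1)$ and random variables $\chi\in\{0,1\}$ and $h$, defined jointly with $(\xi,Y)$, such that $\chi=1$ for interior $Y$, $|\mathrm E\chi-\theta|\le\delta\theta$ and $\mathrm Eh^2<\infty$. Moreover, $\bar F(s,a)=\mathrm E\{\chi\phi(sh+a\xi,Y)\}$ satisfies:*

*(a) $\bar F(s,a)\to\infty$ as $|s|+|a|\to\infty$;*

*(b) $\bar F(1,0)<\phi_0$;*

*(c) $\bar F(1+\delta',0)\le F_*-(1-3\delta)\delta'K(\theta)$, where $F_*=\inf_a\bar F(1,a)$.*

## Appendix B. Proofs

### Proof of Lemma 1

Each $K_a$ is concave and nondecreasing, and so is $K$. Since $K\ge0$, positivity on $\Theta_+$ follows once $K(1)>0$.

If $\tau>0$, the function $s\mapsto\mathrm E\{\xi r(s\xi,Y)\}$ is strictly decreasing and vanishes at $s=1$. Taking $\eta=0$ and $\eta=2\xi$ in $H$ therefore shows that $K_a(1)\to\infty$ as $|a|\to\infty$. Hence the infimum over $a$ is attained. If it were zero, then $r(a\xi,Y)=0$ almost surely. This forces $a\xi=\xi$ and contradicts $\mathrm Er(\xi,Y)^2>0$.

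For binary $Y$, let $y^*$ maximize $H(0,y)$. The choice $a=0$ gives $K(\theta)\le\theta H(0,y^*)$. By symmetry, $\chi=1\{Y=y^*\}f(y^*\mid-\xi)$ satisfies $\mathrm E(\chi\xi)=0$. Put $\theta_1=\mathrm E\chi$. Since $H$ is convex in $s$, Jensen's inequality applied to multiples of $\chi$ gives $K_a(\theta)\ge\theta H(0,y^*)$ for all $a$ and all $\theta\le\theta_1$. ∎

### Proof of Lemma 2

Let $H_{T_0}$ be defined as $H$, with the supremum restricted to $|\eta|>T_0$. Since $|\beta_0^Tz|\le\tau\lambda\sqrt k\to0$, identity (1) gives, for fixed $a$ and $g\ge0$,

$$V(\beta)\le g\hat\theta+\frac1n\sum_i\max\{H(a\xi_i,Y_i)-g,\ H_{T_0}(a\xi_i,Y_i)\}+o(1).$$

As $T_0\to\infty$, $H_{T_0}$ decreases to $-\infty$ for interior $y$. It decreases to $0$ for extreme $y$, because $\eta r(\eta,y)\le2\phi(\eta/2,y)$ by (5). The mean of the summand therefore decreases to $\sup_\theta\{K_a(\theta)-g\theta\}$. Thus, for any $\gamma>0$ and any finite set of pairs $(a,g)$, there is $T_0$ such that w.h.p.

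$$0\le V(\beta)\le g\hat\theta+\sup_\theta\{K_a(\theta)-g\theta\}+\gamma. \tag{6}$$

Take $a=0$. The supremum is then at most $\phi_0-g\theta_0$, so a large $g$ gives $\hat\theta\ge\theta_0/(1+\delta/2)$. Hence $\theta_\beta\ge\theta_0$.

For each $\theta\in\Theta_\delta$, choose $a$ with $K_a(\theta)\le(1+\delta/2)K(\theta)$, and let $g\ge0$ be a supergradient of $K_a$ at $\theta$. For small $\gamma$, (6) shows that $\hat\theta\le\theta$ implies $V(\beta)\le(1+\delta)K(\theta)$. This proves the lemma when $\vartheta\ge\theta_*$.

There remains the case of binary $Y$ with $\vartheta<\theta_1$. By log-concavity, each of the two response probabilities decays exponentially at one end of the line. Hence $\phi(d(y)u,y)\le Ce^{-cu}$ for $u\ge0$. Identity (1) with $a=0$ now gives $V(\beta)\le\kappa\hat\theta+Ce^{-cT}\le(1+\delta)K(\vartheta)$ when $T_0$ is large. ∎

### Proof of Lemma 3

Let $G$ be an $N\times m$ standard Gaussian matrix with $N\ge m\ge2$, and put $j=N-m+1$. Its least singular value satisfies

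$$\mathrm P\{s_{\min}(G)\le u\}\le(e\sqrt N\,u/j)^j,\qquad u>0.$$

This bound is due to Chen and Dongarra (2005); see Proposition A.3 of Halko, Martinsson and Tropp (2011). For $m=1$ it follows from the volume of a Euclidean ball.

Take $u=6e^{-(1-\delta)\nu}\sqrt N$ and use $(eN/j)^j\le e^N$. There are $\binom pm\binom nN\le e^{mL}(en/N)^{2N}$ submatrices to sum over. ∎

### Proof of Lemma 4

Consider all pairs $(\chi,h)$, possibly randomized, with $\chi\in\{0,1\}$, $\chi=1$ for interior $Y$, $\mathrm E\chi=\theta$ and $\mathrm Eh^2<\infty$. The points

$$\big(\mathrm E\{\chi\xi r(h,Y)\},\ \mathrm E\{\chi hr(h,Y)\}\big)$$

form a convex set in the plane. Restricting to $|h-a\xi|\le M$ and letting $M\to\infty$ shows that $\sup\mathrm E\{\chi(h-a\xi)r(h,Y)\}=K_a(\theta)$.

If $\tau>0$, the first coordinate takes both signs. To see this, let $\chi$ be an independent coin on the extreme responses, take $h=\pm M\xi$, and let $M\to\infty$. Lagrange duality for one equality constraint now yields a pair with

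$$\mathrm E\{\chi\xi r(h,Y)\}=0,\qquad\mathrm E\{\chi hr(h,Y)\}\ge(1-\delta)K(\theta).$$

For this pair, convexity gives $F_*=\bar F(1,0)$, and $\partial_s\bar F(1,0)\le-(1-\delta)K(\theta)$. So (c) holds for small $\delta'$, with $2\delta$ in place of $3\delta$. Property (b) follows from (5).

Finally, with a small probability $\iota$, replace $(\chi,h)$ by $(1,Z)$, where $Z$ is an independent standard normal variable. The function $\mathrm E\phi(sZ+a\xi,Y)$ is strictly convex and has zero gradient at $(0,1)$, so it is coercive. This gives (a). The new $F_*$ is at least $1-\iota$ times the old one, while $\mathrm E\chi$, $\bar F(1,0)$ and $\bar F(1+\delta',0)$ change by $O(\iota)$. ∎

### Proof of Theorem 1

**Part 1 (Structure of a stationary point).** Let $\beta$ be stationary, with selected model $S$ of size $m$. Let $\nu$ be the least nonnegative integer with $\|\beta_S\|\le e^\nu$, and put $T=e^{\delta\nu}$. Let $m_0$ be the number of $j\in S$ with $|\beta_j|\le t_*e^{(1+\delta)\nu}$. Among these, take the one that minimizes $|\beta_j|\rho'(|\beta_j|)$ and write $|\beta_j|=t_*e^x$. If $m_0=0$, put $x=0$. Then

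$$m-m_0\le\frac{Cn}{T^2L},\qquad x\le(1+\delta)\nu,\qquad m_0\alpha(x)\le nV(\beta). \tag{7}$$

Lemma 2 gives $V(\beta)\le(1+\delta)K(1)$. Also, $\|\beta_{S^c}\|_1\le V(\beta)/\rho'(t_*)$ and $\|\beta_{S^c}\|^2\le t_*\|\beta_{S^c}\|_1$. By (D1),

$$\|X\beta_{S^c}\|_n\le U:=C\{1+L/\alpha(0)\}.$$

Put $T_1=\max(T_0,U^2/\delta)$. If $T\ge T_1$, at most $\delta n/T$ indices have $|X_i^T\beta_{S^c}|>T$. Since $\|\beta_S\|>e^{\nu-1}$ in this case, we obtain

$$T\ge T_1\text{ and }\hat\theta>1/T\quad\Longrightarrow\quad S\text{ is }(N,\nu)\text{-singular with }N=\lceil(1-\delta)n\hat\theta\rceil. \tag{8}$$

**Part 2 (Upper bound).** If $\alpha(0)\le K(1)$, the triple $(1,1,0)$ is admissible, and the bound follows from $\mathcal N_{\rm st}\le(ep/n)^n$. Otherwise the triple $(K(1)/\alpha(0),1,0)$ shows that $U\le C\{1+\Psi(L)\}$.

Take a stationary point as in Definition 2. Then $x\le DL$, and $\nu\le(D+1)L$ for large $n$. Put $\mu=m_0/\{(1+\delta)n\}$ and $L'=(1+\epsilon)L$. We take $\delta$ small in terms of $\epsilon$ and $D$. Note that $s\Psi(L)\le\Psi(sL)$ for $s\ge1$.

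Suppose first that $T<T_1$. Then $(\mu,1,x)$ is admissible and $x\le C\log\{2+\Psi(L)\}$. By (7),

$$mL/n\le\Psi\{(1+\delta)L\}+x+C\le\Psi(L')+C.$$

Suppose next that $T\ge T_1$, and put $\theta=\max(\mu,\theta_\beta)$. By Lemma 2 and (7), the triple $(\mu,\theta,x)$ is admissible. If $\hat\theta\le1/T$, then $(\theta-\mu)x\le C\nu/T\le C$, and again $mL/n\le\Psi(L')+C$. Since $\binom pm\le e^{mL+n}$, the models in these two cases obey the asserted bound.

In the remaining case, (8) applies. There are $e^{o(n)}$ possible triples $(m,N,\nu)$. By Lemma 3 and Markov's inequality, w.h.p. each triple accounts for at most

$$\exp\{mL-(1-\delta)(N-m)_+\nu+Cn\} \tag{9}$$

models. If the triple occurs at all, this exponent is nonnegative, so $N\nu\le(D+3)mL+Cn$. Furthermore,

$$n(\theta-\mu)\le(N-m)_++3\delta N+\delta m+(m-m_0).$$

Together with (7), this gives

$$n(\theta-\mu)x\le(1-\delta)(N-m)_+\nu+C_D\delta mL+Cn,$$

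where $C_D$ depends only on $D$. The exponent in (9) is therefore at most $n\{\mu L'-(\theta-\mu)x\}+Cn\le n\Psi(L')+Cn$.

**Part 3 (Lower bound).** We plant a local minimizer in the design, and then show that a mixture of the planted designs is indistinguishable from the original one. Transferring properties from a planted model is an idea used by Achlioptas and Coja-Oghlan (2008). Choosing one column from each group is borrowed from sparse regression codes (Venkataramanan, Joseph and Tatikonda, 2014).

*Step 1: reduction.* Constants are chosen in this order: $\delta$, then $\gamma$ and $b_0$, and finally $C_1\ge2$. Let $(\mu,\theta^\circ,x)$ be an admissible triple, depending on $n$, with

$$x\le(1-\epsilon)DL,\qquad t:=t_*e^x\ge b_0\lambda,\qquad\psi:=(1-\epsilon)\mu L-(\theta^\circ-\mu)x\ge C_1.$$

It suffices to show that $\mathcal N\ge e^{n\psi}$ w.h.p.

If $Y$ is binary and $\theta^\circ<\theta_1$, multiply $\mu$ and $\theta^\circ$ by $\theta_1/\theta^\circ$. By Lemma 1 this preserves admissibility, and it increases $\psi$. We may thus pick $\theta\in\Theta_\delta\cap[\theta^\circ,(1+\delta)\theta^\circ]$. As $\Theta_\delta$ is finite, we may assume that $\theta$ does not depend on $n$.

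Put $m=\lfloor(1-10\delta)\mu n\rfloor$ and $R=t\sqrt m$. Since $\mu L\ge C_1$, we have $m\to\infty$ and

$$n/m\le2L/C_1,\qquad R\ge Ab_0,\qquad mt\rho'(t)\le(1-10\delta)K(\theta), \tag{10}$$

$$\log R\le x+\log(\mu L)+C,\qquad\theta^\circ x\le(1+D)\mu L. \tag{11}$$

*Step 2: the planted law.* Attach to each observation a copy $(\chi_i,h_i)$ of the variables in Lemma 4, using independent randomization. We condition on all $(\xi_i,Y_i,\chi_i,h_i)$, and assume that the finitely many laws of large numbers used below hold with small error. Let $I=\{i:\chi_i=1\}$ and $N=|I|$, so that $|N-\theta n|\le2\delta\theta n$. Let $d\in\mathbb R^n$ have entries $d(Y_i)$ off $I$ and zero on $I$.

The set $\mathcal D=\{(s,a):s\ge1,\ \bar F(s,a)\le\phi_0\}$ is compact and contains $(1+\delta',0)$. On its boundary, $\bar F\ge F_*$. Choose a finite $\gamma$-net of $\mathcal D$, where $0<\gamma<1/2$. Let $\mathcal E\subset\mathbb R^I$ be spanned by $h_I$ and by the vectors $\{r(sh_i+a\xi_i,Y_i)\}_{i\in I}$ at the net points. Its dimension is bounded. With $P$ denoting orthogonal projection, put

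$$\Gamma=I_n-(1-\gamma)(P_{\mathcal E}+P_d),\qquad v=\frac{h_I+3Rd}{(1+2\delta)mt}.$$

Since $\|v\|^2\le Cn/m$, the density $\omega$ of $N(v,\Gamma^2)$ with respect to $N(0,I_n)$ satisfies

$$\sup\omega\le\gamma^{-1-\dim\mathcal E}e^{\|v\|^2}\le e^{Cn/m}. \tag{12}$$

From the columns outside $S_0$, form $m$ disjoint groups of size $q=\lfloor(p-k)/m\rfloor$. Draw $u\in\mathbb R^p$ by choosing one column uniformly from each group and giving it an independent coefficient, uniform on $[(1+\delta)t,(1+2\delta)t]$. Let $S$ be the support of $u$. Let $G$ have columns $\Gamma^{-1}(X_{\cdot j}-v)$ for $j\notin S_0$, and define the box

$$\mathcal B=[-\gamma,\gamma]^I\times[-R,R]^{I^c}.$$

For a standard normal vector $g\in\mathbb R^n$, the planted law $\mathrm P_u$ has likelihood ratio

$$\Lambda_u=\frac{1\{Gu\in\mathcal B\}}{\mathrm P(\|u\|g\in\mathcal B)}\prod_{j\in S}\omega(X_{\cdot j}).$$

Under $\mathrm P_u$, the matrix $G_S$ is standard Gaussian conditioned on $Gu\in\mathcal B$. The other columns of $X$ keep their law.

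*Step 3: a local minimizer under $\mathrm P_u$.* All statements in this step hold w.h.p., uniformly in $u$, and their constants do not depend on $\gamma$, $b_0$ or $b$.

Let $\bar u$ be the multiple of $u$ whose entries sum to $(1+2\delta)mt$. Then $u_j\le\bar u_j\le(1+\delta)u_j$. Write a vector supported on $S\cup S_0$ as

$$\beta=s\bar u+a\beta_0+w,\qquad w\perp u,\quad w\perp\beta_0.$$

We study $M_n$ on the region $(s,a)\in\mathcal D$, $\|w\|\le1$.

On the space of such $w$, the operator $\mathcal Gw=Gw_S+Xw_{S_0}$ is standard Gaussian, and its norm is at most $3\sqrt n$. Let $\pi(w)$ be the projection of $(\mathcal Gw)_I$ orthogonally to $\mathcal E$. On $I$,

$$X\beta=sh+a\xi+\pi(w)+\big\{s\Gamma G\bar u+v\,1^Tw_S+\gamma P_{\mathcal E}Gw_S+P_{\mathcal E}Xw_{S_0}\big\}. \tag{13}$$

In the norm $\|\cdot\|_n$, the four terms in braces are at most $C\gamma$, $C/R$, $C\gamma$ and $o_p(1)$, respectively. The last bound uses $k=o(n)$.

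For small $c$, there is a set $I'\subset I$ with $|I'|\ge(1-3\delta)\theta n$ on which $\phi''(\eta,Y_i)\ge c$ whenever $\eta$ is within 1 of $sh_i+a\xi_i$ for some $(s,a)\in\mathcal D$. We claim that

$$\frac1n\sum_{i\in I'}|\pi(w)_i|\ge c\|w\|\quad\text{for all }w. \tag{14}$$

This is the usual net argument for Kashin-type inequalities. Fix a unit $w$ and a vector $e\in\mathcal E$. By the volume of an $L_1$ ball, $\sum_{i\in I'}|(\mathcal Gw-e)_i|\le2\zeta n$ has probability at most $(C\zeta)^{|I'|}$. The pairs $(w,e)$ with $\|e\|\le3\sqrt n$ have a net of size $(C/\zeta)^{m+k+\dim\mathcal E}$ that approximates $\mathcal Gw-e$ within $\zeta$ in $\|\cdot\|_n$. Since $m+k+\dim\mathcal E\le(1-5\delta)|I'|$, a union bound with small $\zeta$ proves (14).

Put $\Pi(s)=\sum_j\rho(s\bar u_j)$. For $j\in S$, separating the cases $|w_j|\le\delta t$ and $|w_j|>\delta t$ gives

$$\rho(|s\bar u_j+w_j|)\ge\rho(s\bar u_j)-\rho'(t)|w_j|-\frac\lambda{\delta t}w_j^2.$$

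By (10), the total penalty is therefore at least $\Pi(s)-C/R-C/b_0$.

To bound the loss from below, discard the observations outside $I$. Then remove the braces in (13) and move $(s,a)$ to the nearest net point. These changes have a small effect because $\sqrt\phi$ is Lipschitz. At a net point the gradient of the loss lies in $\mathcal E$, so the term linear in $\pi(w)$ vanishes. By (14) and Jensen's inequality, the remainder is at least $c_1\|w\|^2$ for a constant $c_1>0$.

For the upper bound at $w=0$, the penalty on $S_0$ is $O(\lambda\sqrt k)=o(1)$. Off $I$, the entries of $\Gamma Gu$ are at most $2R$ in absolute value, so $d_iX_i^T\beta\ge R/2-C|\xi_i|$. By dominated convergence, these observations contribute arbitrarily little loss when $b_0$ is large.

Consequently, for any prescribed $\varepsilon_1>0$, we can choose $\gamma$ and $b_0$ so that throughout the region

$$M_n(s,a,w)\ge\bar F(s,a)+\Pi(s)+c_1\|w\|^2-\varepsilon_1,$$

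$$M_n(s,a,0)\le\bar F(s,a)+\Pi(s)+\varepsilon_1.$$

By concavity and (10), $\Pi(1+\delta')-\Pi(1)\le(1-8\delta)\delta'K(\theta)$. With Lemma 4(c), this gives

$$M_n(1+\delta',0,0)\le F_*+\Pi(1)-5\delta\delta'K(\theta)+\varepsilon_1. \tag{15}$$

Take $4\varepsilon_1<\min\{c_1,\delta\delta'K(\theta),\phi_0\}$. Let $\tilde\beta$ minimize $M_n$ over the region, chosen as a measurable function of the columns in $S\cup S_0$. The two bounds on $M_n$ exclude $\|w\|=1$. Together with (15), they also exclude $(s,a)\in\partial\mathcal D$. So $\tilde\beta$ is a local minimizer among vectors supported on $S\cup S_0$.

From (15) and the lower bound on the penalty, $F_n(\tilde\beta)\le3\phi_0/2$. By (5) and (C3), the vector $\tilde r$ with entries $r(X_i^T\tilde\beta,Y_i)$ satisfies $\|\tilde r\|_n^2\le A^2/3$. The remaining columns are independent of $\tilde r$. Hence

$$\mathrm P_u\Big(\max_{j\notin S\cup S_0}|X_{\cdot j}^T\tilde r|/n\ge\lambda\Big)\le2p^{-1/2}+o(1).$$

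When all these partial derivatives are strictly smaller than $\lambda=\rho'(0)$, the point $\tilde\beta$ is a local minimizer in $\mathbb R^p$.

Moreover, $\|\tilde\beta\|_\infty\le C(t+1)\le t_*e^{DL}$. The model selected by $\tilde\beta$ lies in $S\cup S_0$, so it has size at most $n$. It omits at most $(\delta t)^{-2}=m/(\delta R)^2\le\delta m$ elements of $S$, provided $b_0$ is large. Call $u$ *good* if a local minimizer with these properties exists. We have shown that $\mathrm P_u(u\text{ is good})\to1$ uniformly in $u$.

*Step 4: the second moment.* Let $u$ and $u'$ be independent draws. Let $J$ be the number of columns they share, and let $\varsigma$ be the sine of the angle between them.

For a standard Gaussian $G$, the law of $Gu'$ given $Gu$ is normal with covariance $\varsigma^2\|u'\|^2I_n$. Its probability of lying in the box $\mathcal B$ is largest when its mean is zero. Using (12) on the shared columns, we obtain

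$$\begin{aligned}\mathrm E(\Lambda_u\Lambda_{u'})&\le e^{CnJ/m}\,\frac{\mathrm P(\varsigma\|u'\|g\in\mathcal B)}{\mathrm P(\|u'\|g\in\mathcal B)}\\&\le e^{CnJ/m}\min\big[\varsigma^{-n},\ C^n\{\max(\varsigma,1/R)\}^{-N}\big].\end{aligned} \tag{16}$$

For the second inequality, each coordinate contributes a factor of at most $1/\varsigma$. The factor is also at most $CR$ on $I$ and at most $C$ off $I$.

Put $\varsigma_0=\sqrt\delta/4$. The cosine of the angle is at most $4J/m$. Thus for $\varsigma>\varsigma_0$ the bound (16) is at most $e^{CnJ/m}$. Since $J$ is binomial with parameters $m$ and $1/q$, these pairs contribute at most $\exp(me^{Cn/m}/q)$ to the average of (16). Now $m/q\le2p^{-1/3}$, and $e^{Cn/m}\le p^{1/6}$ by (10) if $C_1$ is large. So the contribution is at most $1+o(1)$.

Next suppose that $\varsigma\le\zeta\le\varsigma_0$. Then $\|u'-c'u\|\le2\zeta R$ for some scalar $c'$. All but at most $\delta m$ groups contribute no more than $4\zeta^2t^2/\delta<t^2$ to the square of this norm. In each such group, $u$ and $u'$ use the same column, and the ratio of their coefficients is within $2\zeta/\sqrt\delta$ of $c'$. Comparing these ratios with the first of them gives

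$$\mathrm P(\varsigma\le\zeta)\le2^m(C\zeta/q)^{m'},\qquad m'=\lceil(1-\delta)m\rceil-1<N.$$

Summing (16) over dyadic values of $\zeta$ down to $1/R$ shows that the pairs with $\varsigma\le\varsigma_0$ contribute at most

$$\Xi=C^nR^{N-m'}q^{-m'}.$$

Pairs with equal supports and $\varsigma>\varsigma_0$ contribute at most $C^nq^{-m}\le\Xi$, after enlarging $C$ in $\Xi$.

We have $m'\ge(1-12\delta)\mu n$, $N\le(1+4\delta)\theta^\circ n$ and $L-1\le\log q\le3L/2$. By (11),

$$\begin{aligned}-\log(\Xi q^{\delta m})&\ge n\{\mu L-(\theta^\circ-\mu)x\}-C_D\delta n\mu L-n\{\log(\mu L)+C\}\\&\ge n(\psi+1),\end{aligned} \tag{17}$$

provided $C_D\delta\le\epsilon/2$ and $C_1$ is large. In particular, $\Xi\to0$.

*Step 5: counting.* Let $\bar\Lambda$ be the average of $\Lambda_u$ over $u$. It has mean one, and its variance tends to zero by Step 4. By Step 3, the part of $\bar\Lambda$ that comes from $u$ that are not good has mean $o(1)$. So w.h.p. the good $u$ contribute at least $1/2$.

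Let $\bar\Lambda_S$ be the part of $\bar\Lambda$ that comes from $u$ with support $S$. Step 4 gives $\mathrm E\sum_S\bar\Lambda_S^2\le2\Xi$. By the Cauchy–Schwarz and Markov inequalities, w.h.p. at least $1/(n\Xi)$ supports carry a good $u$. A given selected model can arise from at most $q^{\delta m}$ of these supports. By (17), $\mathcal N\ge e^{n\psi}$. ∎

### Proof of Theorem 2

**Part (a).** By (3), $\rho(t)\to\infty$, so a global minimizer exists. Take $\lambda_0\le e^{-x_0}/(10b)$. Then $\rho'\ge0.9\lambda$ on $[0,t_*e^{x_0}]$, so $\alpha(x)\ge cL$ on $[0,x_0]$. We use the notation of Part 1 of the preceding proof, in which $U$ and $T_1$ are now bounded.

Suppose that a stationary point has $\nu\ge\nu_1$, where $\nu_1$ is a large constant. For all $x\le(1+\delta)\nu$,

$$\alpha(x)\ge\frac{1+\epsilon}{1+\delta}\,\kappa\,(1+L/\nu).$$

Lemma 2 gives $V(\beta)\le(1+\delta)^2\kappa\vartheta$. For small $\delta$, it follows from (7) that

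$$m(\nu+L)\le(1-10\delta)n\vartheta\nu. \tag{18}$$

If $\hat\theta>1/T$, then (8) gives a singular set with $N\ge n/(2T)$ and $m(\nu+L)\le(1-9\delta)N\nu$. By Lemma 3, the expected number of such sets is at most $e^{-5\delta N\nu}$. Summing over $m\le N$ and over $N$ and $\nu$ gives

$$\sum_{\nu\ge\nu_1}\ \sum_{N\ge\max(1,\,ne^{-\delta\nu}/2)}Ne^{-5\delta N\nu}\to0$$

by dominated convergence. So w.h.p. every such stationary point has $\vartheta=1/T$. Then (18) gives $m\ell^2\le2\nu e^{-\delta\nu}$.

For any stationary point, let $Q=S_0\cup\{j:\rho'(|\beta_j|)<0.9\lambda\}$. Indices in $Q\setminus S_0$ have $|\beta_j|>\lambda/(10\lambda_0)\ge t_*$. Hence $\lambda^2|Q\setminus S_0|$ is at most $2A^2\nu e^{-\delta\nu}$ if $\nu\ge\nu_1$, and at most $100\lambda_0^2e^{2\nu_1}$ otherwise. By choosing first $\nu_1$ and then $\lambda_0$, we can make $\lambda^2|Q|$ smaller than any given constant, for all stationary points at once.

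The rest is a restricted convexity argument of the kind used by Zhang and Zhang (2012) and Loh and Wainwright (2015). W.h.p., at least $0.9n$ observations have $\phi''(\eta,Y_i)\ge c$ for $|\eta-\xi_i|\le4$. If $\|X(\beta'-\beta_0)\|_n\le1$, at least $8n/9$ observations have $|X_i^T\beta'-\xi_i|\le3$. For such $\beta'$, and for $\ell\|\Delta\|_1\le c_0\|\Delta\|$, (D2) therefore gives

$$\{\nabla F_n(\beta'+\Delta)-\nabla F_n(\beta')\}^T\Delta\ge c_2\min(\|\Delta\|,\|\Delta\|^2). \tag{19}$$

Next, write each $X_{ij}$ as a multiple of $\xi_i$ plus an independent normal variable. Since $\mathrm Er(\xi,Y)^2\le2B\phi_0$, a Gaussian union bound gives $\|\nabla F_n(\beta_0)\|_\infty\le0.7\lambda$ w.h.p. For $\Delta=\beta-\beta_0$, stationarity then implies

$$0\le\{\nabla F_n(\beta)-\nabla F_n(\beta_0)\}^T\Delta\le1.7\lambda\|\Delta_Q\|_1-0.2\lambda\|\Delta_{Q^c}\|_1.$$

Thus $\|\Delta\|_1\le10|Q|^{1/2}\|\Delta\|$, and (19) applies. It gives

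$$c_2\min(1,\|\Delta\|)\le2\lambda|Q|^{1/2}\le2\lambda\sqrt k+20\lambda_0\|\Delta\|.$$

The first inequality forces $\|\Delta\|<1$. For small $\lambda_0$, the second then gives $\|\Delta\|\le C\lambda\sqrt k$ and $|Q|\le Ck$. By (D1), also $\|X\Delta\|_n\le C\lambda\sqrt k$.

At each $j\notin Q$ with $\beta_j\ne0$, the two gradients differ by at least $0.2\lambda$. For any set $Q'$ of at most $\lceil\ell^{-2}\rceil$ such indices, (D1) gives $0.2\lambda|Q'|^{1/2}\le C\|X\Delta\|_n$, so $|Q'|\le Ck$. Since $k=o(\ell^{-2})$, the point $\beta$ has $O(k)$ nonzero entries.

Finally, let $\beta$ and $\beta'$ both be stationary. Their difference is $O(k)$-sparse and has norm less than one, so (19) applies to it. Since $\rho(|t|)+\lambda_0t^2/2$ is convex, we get $c_2\|\beta-\beta'\|^2\le\lambda_0\|\beta-\beta'\|^2$. For $\lambda_0<c_2$ the two points coincide.

**Part (b).** Fix $\theta>0$ with $K(\theta)\ge(1-\epsilon/2)\kappa\theta$. Put $\epsilon'=\min(\epsilon/2,1/D)$ and $\mu=(1+\epsilon')\theta x/(L+x)$. The triple $(\mu,\theta,x)$ is admissible, and

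$$(1-\epsilon'/4)\mu L-(\theta-\mu)x\ge\epsilon'\theta x/2.$$

Apply Theorem 1 with $\epsilon'/4$ in place of $\epsilon$, and take $x_1$ large. ∎

### Proof of Corollaries 1 and 2

In Corollary 1, $\alpha(L/2)\le Ce^{-L/2}\log p\to0$. So $(1,1,L/2)$ is admissible for large $n$. Since $\Psi(L)\le L$ always, Theorem 1 gives the result.

Under (4), $\alpha(x)=\alpha_n/\{1+\alpha_n/(n\lambda t)\}$, where $n\lambda t\ge bA^2\log p$. If $\alpha_n=o(\log p)$, then $\alpha(x)/\alpha_n\to1$ uniformly in $x\ge0$. Every admissible triple therefore has

$$\mu\le\{1+o(1)\}\min\{1,K(1)/\alpha_n\}.$$

The value $\mu=\min\{1,K(1)/\alpha_n\}$ is admissible with $\theta=1$ and any constant $x$. As $\mu L\to\infty$, Theorem 1 gives the first assertion of Corollary 2.

If $\alpha_n\ge C\log p$ with $C\ge1$, then $\alpha(x)\ge\frac12\min(1,bA^2)\log p$. So (3) holds with an $x_0$ that does not depend on $C$. The concavity is at most $A^2/C$, and Theorem 2(a) applies when $C$ is large. ∎
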